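\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hm}{\widehat m}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\Flow}{\underline F}

\title{\bf One Cut Suffices: Certified Global Optimality for\\ Causal Additive Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

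\begin{document}
\maketitle

\begin{abstract}
We study the cost of certifying that a directed acyclic graph minimizes the $\ell_0$-penalized likelihood score of a causal additive model. We show that all acyclicity constraints can be replaced by one linear inequality, computed by simulating from a corrected version of the fitted model. For every data set, the resulting linear program bounds the optimal score from below, except with an arbitrarily small probability over the simulation. For data from a model with bounded in-degree, bounded mechanisms and non-vanishing edge strengths, the bound is exact with high probability and is attained by the true graph. With $p$ variables and a fixed basis, order $\log p$ observations suffice. We do not assume equal variances, faithfulness, a likelihood gap or decay of correlations. The running time is nearly linear in the number of candidate parent sets. On the same data, cutting planes or branch-and-bound applied to the convex formulation of Zhang et al.\ (2025) need $\exp(c\lambda^2s^\star)$ cuts or leaves, where $\lambda^2$ is the edge penalty and $s^\star$ is the number of edges. The certificate extends to hierarchical interactions.
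\end{abstract}

\section{Introduction}

A common way to learn causal structure from observational data is to minimize a penalized likelihood score over directed acyclic graphs (DAGs). The \emph{causal additive model} (CAM) of \citet{BPE} is a standard setting for this approach. Each variable is a sum of non-linear functions of its parents plus Gaussian noise, and the non-linearity makes the graph identifiable \citep{PMJS}. The obstacle is computation. Score optimization over DAGs is NP-hard in general \citep{Chi}, and the greedy search used for CAMs can converge to the wrong graph \citep{GDA}.

One line of work avoids the optimization problem. \citet{GDA} recover an ordering in polynomial time under a condition on residual variances. \citet{Rol} remove leaves using derivatives of the log-density, and \citet{ZLC} give error bounds for that procedure. Such guarantees rest on the model being correct. They do not tell the analyst whether another graph fits the data at hand better.

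A second line of work answers this question with a \emph{certificate}, a lower bound on the score of every DAG that holds however the data arose. Certificates come from linear and integer programming \citep{JSGM,Cus}, and new formulations and cuts continue to appear \citep{He,KM,XTKS}. For CAMs, \citet{ZKMST} give a convex mixed-integer program and a cutting-plane algorithm, and relate its optimality gap to statistical error. They prove finite termination, and observe that closing the gap from below is the slow part. They also ask whether the coordinate descent method of \citet{XKST}, which is asymptotically optimal for linear models, has a counterpart for CAMs. The score can be optimized efficiently over directed trees \citep{JSBP}. For CAMs with two or more parents per node, we know of no polynomial-time certificate that has been proved tight. The standard linear relaxation is not, even on simple models.

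\begin{example}\label{ex}
Take $p/3$ independent copies of
\[
X_1=\epsilon_1,\qquad X_2=\epsilon_2,\qquad X_3=A\tanh(X_1/A)+A\tanh(X_2/A)+\epsilon_3,
\]
with standard normal noise and the single basis function $\tanh(x/A)$. The cluster relaxation of \citet{JSGM} assigns each node a distribution over parent sets. It requires every set of nodes to contain, in expectation, at least one node with no parent in that set. These constraints hold if each node puts weight $1/2$ on the empty set and weight $1/2$ on the other two nodes of its triple. As $A\to\infty$, the sum of population log residual variances at this point tends to $\frac12\log3+\log\frac12=-\frac12\log\frac43$ per triple. The true graph scores $0$. For large fixed $A$ and small penalties, the relaxation therefore has a gap proportional to $p$, even with infinitely many observations.
\end{example}

\subsection{Our contributions}

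We give a polynomial-time algorithm that returns a DAG and a lower bound on the optimal score. The bound is valid for arbitrary data (Theorem~\ref{thm:valid}). Under the model it equals the score of the returned DAG with high probability, and that DAG is the true one (Theorem~\ref{thm:exact}). In the terminology of \citet{Ban}, the algorithm is probably certifiably correct, with a randomized certificate. It has no tuning parameters beyond the score and a failure probability. We also prove that the method of \citet{ZKMST} needs a number of cuts exponential in $\lambda^2s^\star$, for typical data from \emph{every} model in our class (Theorem~\ref{thm:lower}).

The certificate starts from a known fact. For any distribution $Q$, the conditional entropies along a DAG sum to at least the entropy of $Q$. This is a linear inequality in the parent sets, of the supermodular type studied by \citet{CHS}. Our task is to construct one such inequality that closes the gap.

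The first step supplies slack. The Gaussian score of a parent set exceeds its conditional entropy by a measure of non-Gaussianity; related comparisons appear in \citet{JSBP} and \citet{SB}. We show that omitting a true parent makes this excess at least a constant, and that a one-dimensional test on the residuals captures a constant amount of it.

The second step is the choice of $Q$. It must have nearly the entropy of the fitted model and reproduce the statistics of all candidate regressions. The empirical distribution has no density. The fitted model has one, but its errors can compound along paths, and the usual Kullback--Leibler bound is uninformative when $p\gg n$. We instead multiply together the classical unbiased density estimators for normal regression \citep{GO,ORe}. The product estimates \emph{every} expectation as well as a fresh sample of size proportional to $n$ would, for a fixed basis, whatever the size and depth of the graph (Proposition~\ref{prop:replica}). The proof regenerates data from sufficient statistics, a device also used in sample amplification \citep{Axe}.

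Section~\ref{sec:setup} states the problem, Section~\ref{sec:lp} derives the cut, and Section~\ref{sec:comp} gives the algorithm. Section~\ref{sec:theory} contains the main results and Section~\ref{sec:int} treats interactions. Proofs are in the appendices.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$ and $\mu\varphi=\int\varphi\,d\mu$. The empirical distribution of the $n$ observations is $P_n$, and $\|\varphi\|_n^2=P_n\varphi^2$. The parent set of node $j$ in a DAG $G$ is $G_j$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bPhi=1-\Phi$. Running times count arithmetic operations, evaluations of the basis and of standard functions, and draws from standard univariate distributions.

\section{Problem setup}\label{sec:setup}

\subsection{Model}

Let $G^\star$ be a DAG on $p\ge2$ nodes with $s^\star$ edges and parent sets $\pa(j)$. Let $P$ be the law of
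\begin{equation}\label{eq:model}
X_j=m_j(X)+\epsilon_j,\qquad m_j(x)=c_j+\sum_{k\in\pa(j)}f_{kj}(x_k),
\end{equation}
where the $\epsilon_j\sim\mathcal N(0,\sigma_j^2)$ are independent. The model is not used until Section~\ref{sec:theory}.

\subsection{The penalized likelihood}

Fix basis functions $b_1,\dots,b_R:\mathbb R\to[-1,1]$. They may differ between variables, although we suppress this in the notation. Fix an in-degree bound $K$ and a super-structure $E^\circ$ of permitted edges, which may be complete. The candidate parent sets of node $j$ are
\[
\cS_j=\bigl\{S\subseteq\{k:(k,j)\in E^\circ\}:|S|\le K\bigr\},\qquad N=\sum_j|\cS_j|\le p^{K+1}.
\]
The theory of \citet{ZKMST} allows at most $K$ permitted edges into each node, in which case $N\le2^Kp$. Let $z_S(x)=(1,(b_r(x_k))_{k\in S,r\in[R]})$, a vector of length at most $d=1+KR$. For $\lambda,\gamma>0$, define
\begin{equation}\label{eq:score}
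\ell_j(S)=\log\min_\beta\left\{\|x_j-\beta^\top z_S\|_n^2+\gamma\|\beta^{-0}\|_2^2\right\}+\lambda^2|S|,\qquad F(G)=\sum_j\ell_j(G_j),
\end{equation}
where $\beta^{-0}$ omits the intercept. This is the objective of \citet{ZKMST}. A DAG is \emph{feasible} if $G_j\in\cS_j$ for all $j$. We want to find and certify the minimum $F_{\min}$ of $F$ over feasible DAGs.

\section{A Linear Programming Formulation}\label{sec:lp}

For each candidate $(j,S)$, let $\hb_{jS}$ be the minimum-norm least squares coefficient of $x_j$ on $z_S$. Put
\[
\hm_{jS}=\hb_{jS}^\top z_S,\qquad \hs_{jS}=\|x_j-\hm_{jS}\|_n,\qquad v_{jS}=(x_j-\hm_{jS})/\hs_{jS}.
\]
In this section we suppose that $n\ge2d+4$ and that every $\hs_{jS}$ is positive.

\subsection{Tilted regression densities}

Consider the test functions
\begin{equation}\label{eq:psi}
\psi(x)=\mathbf 1\{\|x_S\|_\infty\le L,\ |\hm_{jS}(x)|\le L\}\,\bigl(\mathbf 1\{v_{jS}(x)\le t\}-\Phi(t)\bigr),
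\end{equation}
with $L\in[n]$ and $n\Phi(t)\in[n-1]$. Let $\psi_{jS}$ maximize $|P_n\psi|$ among them, and set
\[
D_{jS}=|P_n\psi_{jS}|,\qquad \theta_{jS}=\tfrac12P_n\psi_{jS}.
\]
Thus $D_{jS}$ is a Kolmogorov--Smirnov statistic for the residuals whose regressors lie in a bounded window. We correct the Gaussian fit in the direction of this test:
\begin{equation}\label{eq:tilt}
k_{jS}(x_j\mid x_S)=\hs_{jS}^{-1}\phi(v_{jS}(x))\,\{1+\theta_{jS}\psi_{jS}(x)\}.
\end{equation}
This is a conditional density, because $|\theta_{jS}\psi_{jS}|\le1/2$ and $\psi_{jS}$ has conditional mean zero under the Gaussian fit.

\subsection{A reference distribution}

Let $G$ be any feasible DAG. Define the Gram matrices and leverages
\[
A_j=nP_n(z_{G_j}z_{G_j}^\top),\qquad h_j(x)=z_{G_j}(x)^\top A_j^{-1}z_{G_j}(x),\qquad \bar h=\max_j\frac d{\lambda_{\min}(A_j)}.
\]
Then $h_j\le\bar h$ everywhere. Suppose that $\bar h\le1/2$. Let $r_j=n-\dim z_{G_j}$, and let $U_j$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{r_j}$, independently over $j$. The \emph{reference distribution} $Q$ of $G$ is the law of
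\begin{equation}\label{eq:Q}
X_j=\hm_{jG_j}(X)+\hs_{jG_j}\sqrt{n\{1-h_j(X)\}}\;U_j,\qquad j\in[p].
\end{equation}
The factor $1-h_j$ removes from the noise the variance that estimation error adds to the mean. The spherical noise compensates in the same way for estimating $\sigma_j$.

\subsection{The cut}

Let $\omega=\bar h+5/(n-d)$. Set $a_j(G_j)=0$ and, for $S\ne G_j$,
\begin{equation}\label{eq:a}
a_j(S)=\log\frac{\hs_{jS}^2}{\hs_{jG_j}^2}+Q\left[v_{jS}^2-1-2\log(1+\theta_{jS}\psi_{jS})\right]+2\omega.
\end{equation}

\begin{proposition}\label{prop:cut}
Every feasible DAG $H$ satisfies $\sum_ja_j(H_j)\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:valid}. Given coefficients $\bar a$ with $\bar a_j(G_j)=0$, consider the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\Flow=\min_{y\ge0}\quad&\sum_j\sum_{S\in\cS_j}\ell_j(S)\,y_{jS}\\
\text{s.t.}\quad&\sum_{S\in\cS_j}y_{jS}=1\quad(j\in[p]),\qquad \sum_j\sum_{S\in\cS_j}\bar a_j(S)\,y_{jS}\ge0.
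\end{aligned}
\end{equation}
Only the last constraint couples different nodes. If $\bar a\ge a$, then Proposition~\ref{prop:cut} gives $\Flow\le F_{\min}\le F(G)$.

\section{Computation}\label{sec:comp}

We choose $G$ greedily from the statistics $D_{jS}$, and estimate the expectations in \eqref{eq:a} by simulation. The simulation error is covered by the margin
\[
\zeta=\frac{2V+4}n,\qquad V=\max_{j,S}\frac{\bigl(\|\hb_{jG_j}\|_1+\|\hb_{jS}\|_1+2\hs_{jG_j}\bigr)^2}{\hs_{jS}^2}.
\]

\begin{algo}\label{alg}
The input is the data, the score \eqref{eq:score}, and $\alpha\in(0,1/2)$.
\begin{enumerate}
\item Compute $\ell_j(S)$, the least squares fit, and $\psi_{jS}$ for every candidate.
\item Start with $O=\varnothing$ and repeat $p$ times. Among candidates with $j\notin O$ and $S\subseteq O$, choose one with the smallest $D_{jS}$. For its node $j$, let $\widehat G_j$ minimize $\ell_j$ over the candidate sets contained in $O$. Add $j$ to $O$.
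\item Draw $\lceil8\log(N/\alpha)\rceil$ batches of $n^2$ points from \eqref{eq:Q} with $G=\widehat G$. For $S\ne\widehat G_j$, obtain $\bar a_j(S)$ from \eqref{eq:a} by replacing the expectation with the median of its batch means and adding $\zeta$.
\item Solve \eqref{eq:LP}, and return $\widehat G$ and $\Flow$.
\end{enumerate}
If $n<2d+4$, some $\hs_{jS}$ vanishes, or $\bar h>1/2$, return any feasible DAG with the trivial bound $\Flow=\sum_j\min_S\ell_j(S)$.
\end{algo}

\begin{theorem}[validity]\label{thm:valid}
For every data set, Algorithm~\ref{alg} uses $O(Nd^2n^2\log(N/\alpha))$ operations, and $\Flow\le F_{\min}$ with probability at least $1-\alpha$ over the simulation alone.
\end{theorem}

See Appendix~\ref{app:valid} for the proof. Validity does not depend on Step 2, so the other steps can certify the output of any search method.

\section{Optimization and Statistical Guarantees}\label{sec:theory}

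\subsection{Setup and assumptions}

The observations are now independent draws from \eqref{eq:model}. Fix $B\ge1$. The symbols $c$ and $C$ denote positive constants that depend only on $K$ and $B$ and may change between occurrences. Put
\[
\delta_n^2=R^2\log(np)/n .
\]

\begin{assumption}[parents]\label{as:pa}
For every $j$, $\pa(j)\in\cS_j$.
\end{assumption}

\begin{assumption}[mechanisms and noise]\label{as:f}
Each $f_{kj}$ lies in the span of $1,b_1,\dots,b_R$. Moreover, $\|f_{kj}\|_\infty\le B$, $|c_j|\le B$ and $1/B\le\sigma_j^2\le B$.
\end{assumption}

\begin{assumption}[compatibility]\label{as:eig}
For every candidate $(j,S)$, the second-moment matrix of $(X_j,z_{S\cup\pa(j)}(X))$ has smallest eigenvalue at least $1/B$.
\end{assumption}

\begin{assumption}[edge strength]\label{as:min}
For every edge of $G^\star$, $\Var f_{kj}(X_k)\ge1/B$.
\end{assumption}

These are counterparts of Assumptions 1, 3--5 and 8 of \citet{ZKMST}. Unlike them, we do not let edge strengths vanish, and we treat truncation error separately in Corollary~\ref{cor:np}. We do not need their separation condition on incorrect orderings. The depth and out-degree of $G^\star$ are unrestricted. For a fixed basis with $1,b_1,\dots,b_R$ linearly independent in $L_2[-B,B]$, Assumption~\ref{as:eig} follows from the density bound \eqref{eq:ratio} after enlarging $B$.

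\subsection{Exactness and graph recovery}

\begin{theorem}[exactness]\label{thm:exact}
There is a constant $C_0=C_0(K,B)$ with the following property. Suppose that Assumptions~\ref{as:pa}--\ref{as:min} hold and that
\begin{equation}\label{eq:tune}
C_0(\delta_n^2+\gamma)\le\lambda^2\le1/C_0 .
\end{equation}
Then, with probability at least $1-1/(np)$ over the data:
\begin{enumerate}
\item[(1)] $G^\star$ is the unique minimizer of $F$ over feasible DAGs, and $\widehat G=G^\star$.
\item[(2)] With probability at least $1-\alpha$ over the simulation, the unique solution of \eqref{eq:LP} is $y_{jS}=\mathbf 1\{S=\pa(j)\}$, and $\Flow=F(\widehat G)=F_{\min}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For fixed $R$, condition \eqref{eq:tune} can be met with $n$ of order $\log p$. With a super-structure of bounded in-degree and $\alpha=1/p$, the global optimum is then found and certified in $O(p\log^3p)$ operations.

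\begin{corollary}[infinite expansions]\label{cor:np}
Change each $f_{kj}$ in a model satisfying Assumptions~\ref{as:pa}--\ref{as:min} by at most $\rho$ in the supremum norm. For data from the new model, Theorem~\ref{thm:exact} holds with failure probability $1/(np)+\rho\sqrt{KBns^\star}$ over the data.
\end{corollary}

The Sobolev class of \citet{ZKMST} has $\rho=O(R^{-\eta})$ with $\eta>1$. Suppose that the truncated models satisfy our assumptions. Take $\lambda$ constant and $R$ a small multiple of $\sqrt{n/\log(np)}$. The failure probability then tends to zero whenever $s^\star\log^\eta(np)=o(n^{\eta-1})$.

The next result is the reason that Theorem~\ref{thm:exact} needs no control on how errors propagate through the graph.

\begin{proposition}\label{prop:replica}
Suppose that each $m_j$ lies in the span of $z_{\pa(j)}$, and let $Q$ be the reference distribution of $G^\star$. For an integer $2\le M\le n-d$, let $\cT_0$ be the event that $\lambda_{\min}(A_j)\ge Md$ for all $j$. On an extension of the probability space there are vectors $Y^{(1)},\dots,Y^{(M)}$ such that:
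\begin{enumerate}
\item[(1)] they are independent with law $P$;
\item[(2)] on $\cT_0$, each has conditional law $Q$ given the data.
\end{enumerate}
In particular, for every measurable $\varphi:\mathbb R^p\to[0,1]$ and $u>0$,
\begin{equation}\label{eq:hoeff}
\Pr\left(\cT_0,\ |Q\varphi-P\varphi|>u\right)\le2e^{-2Mu^2}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prelim}. Under our assumptions, $M$ can be taken of order $n/R$.

\begin{remark}\label{rem:gap}
Our proof gives a very large $C_0$, because Lemma~\ref{lem:gauss} works far in the Gaussian tails. That lemma is needed only to find $G^\star$ and to close the gap completely. Under Assumptions~\ref{as:pa}--\ref{as:eig} and $\delta_n\le c$, the certificate built from $G=G^\star$ already gives $F(G^\star)-\Flow\le Cp(\delta_n+\lambda^2+\gamma)$, with the same probabilities and with no condition on edge strengths.
\end{remark}

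\subsection{A lower bound for the convex mixed-integer formulation}

\citet{ZKMST} extend $F$ to edge weights $g\in[0,1]^{E^\circ}$. Their convex extension can be written as
\[
\widetilde F(g)=\sum_j\log\min_\beta\Bigl\{\Bigl\|x_j-\beta_0-\sum_{k,r}\beta_{kr}b_r(x_k)\Bigr\|_n^2+\gamma\sum_{k,r}\frac{\beta_{kr}^2}{g_{kj}}\Bigr\}+\lambda^2\sum_{k,j}g_{kj},
\]
where $g_{kj}=0$ forces $\beta_{kr}=0$ and $0/0=0$. Define a \emph{convex cover with tolerance $\tau$} to be a finite collection of convex subsets of $[0,1]^{E^\circ}$ that covers the feasible DAGs and on whose members $\widetilde F\ge F_{\min}-\tau$.

Suppose that their cutting-plane algorithm stops with gap at most $\tau$. At every feasible DAG, some tangent plane then has value at least $F_{\min}-\tau$. This gives a convex cover with one member per cut, however the master problems are solved. The leaves of a branch-and-bound tree that uses $\widetilde F$ for its bounds also form a convex cover. This remains true with general linear disjunctions and with all valid inequalities in $g$ for the feasible DAGs.

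\begin{theorem}\label{thm:lower}
Under the conditions of Theorem~\ref{thm:exact}, and on the same event, every convex cover with tolerance $\tau\le\lambda^2s^\star/16$ has at least $\exp(c\lambda^2s^\star)$ members.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It is an entropy variant of the midpoint argument used for mixed-integer convex formulations by \citet{LVZ}. When $s^\star$ is proportional to $p$ and $\lambda$ is constant, the bound is exponential in $p$. The consistency theorem of \citet{ZKMST} also requires $\gamma$ and $\tau$ to be small relative to $\lambda^2$. Their main experiments use $\gamma>\lambda^2$, where Theorem~\ref{thm:lower} does not apply.

\section{Extension: Hierarchical Interactions}\label{sec:int}

\citet{ZKMST} also propose an estimator with pairwise interactions. A candidate for node $j$ is then a pair $(S,I)$, where $S\in\cS_j$ and $I$ is a set of pairs within $S$. Its features include a block of products $b_r(x_k)b_{r'}(x_l)$ for each $\{k,l\}\in I$. The penalty is $\lambda_M^2|S|+\lambda_I^2|I|$, and the ridge parameters are $\gamma_M$ and $\gamma_I$. Algorithm~\ref{alg} and Theorem~\ref{thm:valid} apply as they stand, with $N$ the number of candidates and $d$ the largest number of features.

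\begin{theorem}\label{thm:int}
Fix a basis with $1,b_1,\dots,b_R$ linearly independent in $L_2[-B,B]$. Suppose that $1/B\le\sigma_j^2\le B$, and that each $m_j$ is a combination of the features of a candidate $(\pa(j),I_j)$ with coefficient norm at most $B$. Suppose that every interaction block in $I_j$ has norm at least $1/B$, and so does the main-effect block of every parent that belongs to no such interaction. Then the conclusions of Theorem~\ref{thm:exact} hold, with the sets $I_j$ also recovered, provided that $\lambda_M$ and $\lambda_I$ both satisfy \eqref{eq:tune} with $\gamma=\gamma_M+\gamma_I$. Here $C_0$ depends also on the basis.
\end{theorem}

The proof is in Appendix~\ref{app:int}.

\section{Discussion}

On data from a causal additive model satisfying our assumptions, the penalized likelihood can be optimized and certified without integer programming. The cut is valid for all data, so it can also be added to an integer program over parent sets when it leaves a gap.

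Several questions remain. Our results are theoretical, and the gap at practical sample sizes has yet to be measured. The certificate is randomized, and we do not know a deterministic one. Finally, Proposition~\ref{prop:replica} uses exact Gaussian regression theory. It would be valuable to have a tight certificate when every mechanism is misspecified by a small constant amount and $p$ is much larger than $n$.

\appendix

\section{Proofs of Proposition~\ref{prop:cut} and Theorem~\ref{thm:valid}}\label{app:valid}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let $q_j$ be the conditional density of $X_j$ given its parents in \eqref{eq:Q}, and put $r=r_j\ge4$. The variable $\sqrt r\,U_j$ has variance one and density
\[
\frac{\Gamma(r/2)}{\sqrt{\pi r}\,\Gamma((r-1)/2)}\,(1-x^2/r)_+^{(r-3)/2}.
\]
The leading factor is at most $(2\pi)^{-1/2}$, since $\Gamma(u+\frac12)\le\sqrt u\,\Gamma(u)$. The ratio of this density to $\phi$ is largest at $x^2=3$, where it is at most $(1-3/r)^{(r-3)/2}e^{3/2}\le e^{9/(2r)}$. The Kullback--Leibler divergence from $\phi$ is therefore at most $9/(2r)$, and the entropy is at least $\frac12\log(2\pi e)-9/(2r)$.

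In \eqref{eq:Q}, this variable is multiplied by a factor whose square is $(n/r)\hs_{jG_j}^2(1-h_j)\ge\hs_{jG_j}^2e^{-2\bar h}$. Hence
\[
2Q\log q_j\le-\log(2\pi\hs_{jG_j}^2)-1+2\omega .
\]
Together with \eqref{eq:tilt}, this gives $2Q\log(q_j/k_{jS})\le a_j(S)$ for $S\ne G_j$.

Let $J=\{j:H_j\ne G_j\}$. Since $H$ is acyclic, $q_H=\prod_{j\in J}k_{jH_j}\prod_{j\notin J}q_j$ is a probability density. Thus
\[
0\le2\,\mathrm{KL}(Q\,\|\,q_H)=\sum_{j\in J}2Q\log(q_j/k_{jH_j})\le\sum_ja_j(H_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The trivial bound is always valid, so suppose that it is not used. Since $r_j\ge n/2$, we have $\E(\sqrt n\,U_j)^4=3n^2/\{r_j(r_j+2)\}\le16$. The features are bounded by one, so Minkowski's inequality gives $(Qv_{jS}^4)^{1/2}\le V$. The integrand in \eqref{eq:a} therefore has standard deviation at most $V+2$.

By Chebyshev's inequality, each batch mean errs by more than $\zeta$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $\alpha/N$. With probability at least $1-\alpha$, then,
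\begin{equation}\label{eq:mc}
a_j(S)\le\bar a_j(S)\le a_j(S)+2\zeta\quad\text{for all candidates.}
\end{equation}
Proposition~\ref{prop:cut} now gives $\Flow\le F_{\min}$.

Step 1 costs $O(nd^2+n^2)$ per candidate. Step 2 costs $O(N(K+\log N))$ with a priority queue. Each simulated point costs $O(pd^2+Nd)$. Finally, the dual of \eqref{eq:LP} is
\[
\max_{\nu\ge0}\ \sum_j\min_{S\in\cS_j}\{\ell_j(S)-\nu\bar a_j(S)\}.
\]
Its objective is concave and piecewise linear with at most $N$ breakpoints, so it can be solved in $O(N\log N)$ operations.
\end{proof}

\section{Preliminary results}\label{app:prelim}

From here on, $Q$, $A_j$, $\bar h$, $\omega$, $\zeta$ and $a$ are those of $G=G^\star$.

\subsection{Proof of Proposition~\ref{prop:replica}}

We build an $M\times p$ array $Y$ one column at a time, in a topological order. Write $m_j=\beta_j^\top z_{\pa(j)}$, and abbreviate $\hb_j=\hb_{j\pa(j)}$ and $\hs_j=\hs_{j\pa(j)}$. Let $W_j$ be the matrix with rows $z_{\pa(j)}(Y^{(i)})^\top$, $i\in[M]$, which is determined by the earlier columns.

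Suppose first that $\lambda_{\min}(A_j)\ge Md$. The positive semidefinite matrix $\Pi_j=W_jA_j^{-1}W_j^\top$ then has trace at most one. Set
\begin{equation}\label{eq:Y}
Y_j=W_j\hb_j+\sqrt n\,\hs_j\,(I-\Pi_j)^{1/2}\,\mathbf U_j,
\end{equation}
where $\mathbf U_j$ consists of the first $M$ coordinates of an independent uniform point on the unit sphere of $\mathbb R^{r_j}$. If instead $\lambda_{\min}(A_j)<Md$, draw $Y_j$ from $\mathcal N(W_j\beta_j,\sigma_j^2I)$ with fresh randomness.

For (1), condition on the earlier columns of both the data and $Y$. This fixes $A_j$, $W_j$ and the case that applies. The noise in column $j$ of the data is independent of these columns. In the first case, normal regression theory shows that
\[
\hb_j\sim\mathcal N(\beta_j,\sigma_j^2A_j^{-1})\qquad\text{and}\qquad n\hs_j^2\sim\sigma_j^2\chi^2_{r_j}
\]
are conditionally independent. A uniform direction times an independent $\chi_{r_j}$ radius is a standard Gaussian vector. Hence $\sqrt n\,\hs_j\mathbf U_j\sim\mathcal N(0,\sigma_j^2I)$, independently of $\hb_j$. So $Y_j$ is conditionally Gaussian with mean $W_j\beta_j$ and covariance $\sigma_j^2\Pi_j+\sigma_j^2(I-\Pi_j)=\sigma_j^2I$. The same holds in the second case. These are the conditional laws of the columns of $M$ independent draws from $P$.

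For (2), condition instead on all the data and on the earlier columns of $Y$, and suppose that $\cT_0$ holds. Row $i$ of $(I-\Pi_j)^{1/2}$ has squared norm $1-h_j(Y^{(i)})$. By rotational invariance, entry $i$ of \eqref{eq:Y} has the conditional law prescribed by \eqref{eq:Q}. This law depends on $Y$ only through the earlier entries of row $i$. So row $i$ has law $Q$ given the data.

Let $P_M^Y$ be the empirical distribution of the rows. On $\cT_0$, part (2) gives
\begin{equation}\label{eq:RB}
Q\varphi=\E[P_M^Y\varphi\mid\text{data}].
\end{equation}
By Jensen's inequality, part (1) and Hoeffding's lemma, $\E[\mathbf 1_{\cT_0}e^{t(Q\varphi-P\varphi)}]\le e^{t^2/(8M)}$ for every real $t$. This yields \eqref{eq:hoeff}.\qed

\subsection{An event that holds with high probability}

Let $\mathcal V_{jS}$ be the span of $x_j$ and the entries of $z_{S\cup\pa(j)}$. Let $\Psi_{jS}$ be the class of functions \eqref{eq:psi} obtained with arbitrary regression coefficients, scale, $L$ and $t$. We write $\|\cdot\|$ for the $L_2(P)$ norm.

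\begin{lemma}\label{lem:event}
Suppose that Assumptions~\ref{as:pa}--\ref{as:eig} hold and that $\delta_n\le c$. There is an event $\cT$, of probability at least $1-1/(np)$, on which $\bar h\le1/2$ and the following hold for every candidate $(j,S)$ and both $\mu\in\{P_n,Q\}$.
\begin{enumerate}
\item[(a)] $|\mu(vv')-P(vv')|\le C\delta_n\|v\|\|v'\|$ and $\frac12\|v\|^2\le\|v\|_n^2\le2\|v\|^2$, for all $v,v'\in\mathcal V_{jS}$.
\item[(b)] $|\mu\psi-P\psi|\le C\delta_n$ for all $\psi\in\Psi_{jS}$.
\item[(c)] $c\le\hs_{jS}^2\le C$, $\|\hb_{jS}\|_2\le C$ and $\omega+\zeta\le C\delta_n^2$.
\item[(d)] $0\le\ell_j(S)-\lambda^2|S|-\log\hs_{jS}^2\le C\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a candidate and define
\[
Z(\mu)=\sup_{v\in\mathcal V_{jS},\,\|v\|=1}|\mu v^2-1|+\sup_{\psi\in\Psi_{jS}}|\mu\psi-P\psi|.
\]
We claim that the empirical distribution $P_m$ of $m$ independent draws from $P$ satisfies
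\begin{equation}\label{eq:tail}
\Pr\{Z(P_m)>u\}\le CR\exp\{-cm\min(u,u^2)/R\},\qquad u>0.
\end{equation}
Write $v=\beta_*x_j+\beta^\top z$, where $z=z_{S\cup\pa(j)}$ has at most $2d$ entries. If $\|v\|=1$, Assumption~\ref{as:eig} gives $\beta_*^2+\|\beta\|_2^2\le B$. Since $|X_j|\le(K+1)B+|\epsilon_j|$, it follows that $\|\beta^\top z\|\le C$. Expanding $v^2$, it suffices to control three deviations.
\begin{itemize}
\item For $(P_m-P)x_j^2$, use Bernstein's inequality.
\item The coordinates of $x_jz$ are sub-Gaussian. A union bound shows that $\|(P_m-P)(x_jz)\|_2$ exceeds $u$ with probability at most $4d\exp(-cmu^2/d)$.
\item The vector $\xi=(Pzz^\top)^{-1/2}z$ satisfies $\|\xi\|_2^2\le2dB$. By the matrix Bernstein inequality \citep{Tro}, the operator norm of $P_m\xi\xi^\top-I$ obeys the bound in \eqref{eq:tail}.
\end{itemize}
Each $\psi\in\Psi_{jS}$ is a combination, with coefficients in $[-1,1]$, of two indicators. The indicated sets are intersections of a member of a nested family with at most three half-spaces in $(x_j,z_S)$. They form a class of VC dimension $O(d)$. The second supremum in $Z(P_m)$ therefore has mean at most $C\sqrt{d/m}$ \citep[Section~8.3]{Ver}. The bounded differences inequality completes the proof of \eqref{eq:tail}.

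Take $M=\lfloor n/(2Bd)\rfloor$. Since $\delta_n$ is small, $2\le M\le n-d$ and $M\ge cn/R$. By \eqref{eq:RB}, $Z(Q)\le\E[Z(P_M^Y)\mid\text{data}]$ on $\cT_0$. Let $t=C_1\delta_n\le1$, with $C_1\ge1$. Markov's and Jensen's inequalities give
\[
\Pr\{\cT_0,\ Z(Q)>2t\}\le\frac1t\,\E\bigl(Z(P_M^Y)-t\bigr)_+\le\frac{CR}t\int_t^\infty e^{-cMtu/R}\,du\le CR\,(np)^{-cC_1^2}.
\]
The same bound holds for $\Pr\{Z(P_n)>2t\}$, directly from \eqref{eq:tail}. We have $N\le p^{K+1}$ and $R\le n$. For a large constant $C_1$, all these events thus have total probability at most $1/(np)$. Let $\cT$ be the complement of their union, and take $\delta_n$ so small that $2t\le1/2$.

On $\cT$, the bound on $Z(P_n)$ gives $\lambda_{\min}(A_j)\ge n/(2B)\ge Md$. So $\cT_0$ holds, and $Z(Q)\le2t$ as well. This proves (b), and (a) follows by polarization.

Apply (a) and Assumption~\ref{as:eig} to $x_j-\hm_{jS}$. This gives
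\[
(1+\|\hb_{jS}\|_2^2)/(2B)\le\hs_{jS}^2\le\|x_j\|_n^2\le C.
\]
Consequently $V\le CR$. Also $\bar h\le1/M\le\min(1/2,CR/n)$, which proves (c). Finally, the minimum in \eqref{eq:score} lies between $\hs_{jS}^2$ and $\hs_{jS}^2+\gamma\|\hb_{jS}\|_2^2$, which proves (d).
\end{proof}

\subsection{Lemmas for the main results}

Fix $L>0$. For a set $T$ of at most $2K+1$ nodes, let $P^T$ be the law obtained from \eqref{eq:model} by replacing the variables in $T$ with independent uniform variables on $[-L,L]$. Let $\mathcal B_T=\{\|x_T\|_\infty\le L\}$. Since the $m_i$ are bounded,
\begin{equation}\label{eq:ratio}
\frac{dP}{dP^T}(x)=\prod_{i\in T}\frac{2L}{\sigma_i}\,\phi\Bigl(\frac{x_i-m_i(x)}{\sigma_i}\Bigr)\in[c,C]\qquad\text{on }\mathcal B_T .
\end{equation}
Here and in the next lemma, constants may also depend on $L$.

\begin{lemma}\label{lem:gauss}
Suppose that Assumptions~\ref{as:pa}, \ref{as:f} and \ref{as:min} hold, and let $L\ge L_0(K,B)$. There is $\kappa=\kappa(K,B,L)>0$ with the following property. Let $S\in\cS_j$ omit a parent of $j$, and let $m$ be a measurable function of $x_S$. Suppose that $\cW=\mathcal B_S\cap\{|m|\le L\}$ has $P(\cW)\ge1/2$. Then for every $\sigma>0$,
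\[
\sup_t\bigl|P\{\cW,\ X_j-m(X_S)\le\sigma t\}-P(\cW)\Phi(t)\bigr|\ge\kappa .
\]
\end{lemma}

\begin{proof}
Let $k\in\pa(j)\setminus S$, let $U$ be uniform on $[-L,L]$, and put $\bar f=\E f_{kj}(U)$. By \eqref{eq:ratio},
\[
1/B\le\E\{f_{kj}(X_k)-\bar f\}^2\le C\Var f_{kj}(U)+4B^2P(|X_k|>L).
\]
Choose $L_0$ so that the last term is at most $1/(2B)$. Then $\Var f_{kj}(U)\ge c$.

Write $\{X_j-m(X_S)\}/\sigma_j=\varepsilon+W$, where $\varepsilon=\epsilon_j/\sigma_j$ and $W=(m_j-m)/\sigma_j$. On $\cW$ we have $|W|\le w_2$ for a constant $w_2$. Let $T=S\cup\pa(j)$. Under $P^T$, the variable $\varepsilon$ is standard normal and independent of $X_T$, even if $S$ contains descendants of $j$. Under the same law, the terms of $m_j$ are independent, so $\Var(W\mid X_S)\ge c$. Moreover $P^T(\cW)=P^S(\cW)\ge c$ by \eqref{eq:ratio}. Since $W$ is bounded on $\cW$, there is a constant $w_1>0$ with $P^T(\cW,|W|\ge w_1)\ge c$.

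By \eqref{eq:ratio}, $P\ge cP^T$ as measures. Hence there is a constant $\pi_0>0$ such that, for all $u>0$,
\[
\pi_0\bPhi(u-w_1)\le P(\cW,|\varepsilon+W|>u)\le2\bPhi(u-w_2).
\]
Put $\varrho=\sigma/\sigma_j$. The Gaussian prediction for the middle term is $2P(\cW)\bPhi(u/\varrho)$, which lies between $\bPhi(u/\varrho)$ and $2\bPhi(u/\varrho)$. Choose constants $u_1>0$, $\varrho_1>1$ and $u_2>0$, in this order, such that
\[
\pi_0\bPhi(u_1-w_1)\ge4\bPhi(u_1),\qquad 2\bPhi(u_1/\varrho_1)\le3\bPhi(u_1),\qquad 4\bPhi(u_2-w_2)\le\bPhi(u_2/\varrho_1).
\]
If $\varrho\le\varrho_1$, the prediction at $u_1$ is too small by at least $\bPhi(u_1)$. If $\varrho>\varrho_1$, the prediction at $u_2$ is too large by at least $\bPhi(u_2/\varrho_1)/2$. The error in a two-sided tail is at most twice the supremum in the statement.
\end{proof}

\begin{lemma}\label{lem:D}
Under Assumptions~\ref{as:pa}--\ref{as:min} and $\delta_n\le c$, there is $\kappa=\kappa(K,B)>0$ such that, on $\cT$,
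\[
D_{j\pa(j)}\le C\delta_n,\qquad D_{jS}\ge\kappa/2\quad\text{whenever }S\not\supseteq\pa(j).
\]
\end{lemma}

\begin{proof}
Let $e=\hm_{j\pa(j)}-m_j$. Both $e$ and $\epsilon_j=x_j-m_j$ belong to $\mathcal V_{j\pa(j)}$, and $P(\epsilon_je)=0$. The normal equations and Lemma~\ref{lem:event}(a) give
\[
\|e\|^2\le2\|e\|_n^2=2P_n(\epsilon_je)\le C\delta_n\|e\|.
\]
So $\|e\|\le C\delta_n$, and $\hs_{j\pa(j)}^2=\|\epsilon_j\|_n^2-\|e\|_n^2$ is within $C\delta_n$ of $\sigma_j^2$. The fitted and true Gaussian conditional laws of $X_j$ are therefore within $C\delta_n$ in total variation, on average over the parents. As $\psi_{j\pa(j)}$ has conditional mean zero under the fitted law, $|P\psi_{j\pa(j)}|\le C\delta_n$. Lemma~\ref{lem:event}(b) gives the first claim.

For the second claim, note that $\|\hm_{jS}\|^2\le2\|\hm_{jS}\|_n^2\le2\|x_j\|_n^2\le C$. By Markov's inequality, there is an integer $L\ge L_0$, depending only on $K$ and $B$, for which the window in \eqref{eq:psi} has $P$-probability at least $1/2$. Since $\delta_n$ is small, $L\le n$. Apply Lemma~\ref{lem:gauss} with $m=\hm_{jS}$ and $\sigma=\hs_{jS}$. By monotonicity, restricting $t$ to the grid in \eqref{eq:psi} loses at most $1/n$. Lemma~\ref{lem:event}(b) then gives $D_{jS}\ge\kappa-1/n-C\delta_n\ge\kappa/2$.
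\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We work on $\cT$. The constants below do not depend on $C_0$, which is chosen last. Condition \eqref{eq:tune} makes $\delta_n$ small, so that $n\ge2d+4$ and the lemmas above apply. Let $\bar a$ be any coefficients that satisfy \eqref{eq:mc} and vanish at the true parent sets. For $S\ne\pa(j)$, put
\[
\Delta=\log(\hs_{jS}^2/\hs_{j\pa(j)}^2),\qquad u=\bar a_j(S)-\Delta .
\]

\medskip\noindent\textbf{\textit{Step I: bounds on the cut coefficients.}}
We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Lemma~\ref{lem:event}(b) therefore gives
\[
2Q\log(1+\theta_{jS}\psi_{jS})\ge2\theta_{jS}Q\psi_{jS}-2\theta_{jS}^2\ge\tfrac12D_{jS}^2-C\delta_nD_{jS}\ge\tfrac14D_{jS}^2-C\delta_n^2 .
\]
With Lemma~\ref{lem:event}(c), this yields
\begin{equation}\label{eq:u}
u\le Qv_{jS}^2-1-\tfrac14D_{jS}^2+C\delta_n^2 .
\end{equation}
Since $P_nv_{jS}^2=1$, Lemma~\ref{lem:event}(a) gives $Qv_{jS}^2-1\le C\delta_n$. If $S$ omits a parent, Lemma~\ref{lem:D} thus shows that
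\begin{equation}\label{eq:u1}
u\le-\kappa^2/32 .
\end{equation}

Suppose instead that $S\supsetneq\pa(j)$. Write $v=v_{jS}$ and $v_0=v_{j\pa(j)}$. The regressions are nested, so $\Delta\le0$ and $P_n(vv_0)=e^{\Delta/2}$. Hence $\|v-v_0\|_n^2=2(1-e^{\Delta/2})\le|\Delta|$. Also $P_n(v^2-v_0^2)=0$, and \eqref{eq:Q} gives $Qv_0^2\le n/r_j\le1+C\delta_n^2$. By Lemma~\ref{lem:event}(a),
\[
Qv^2-1=(Q-P_n)\{(v-v_0)(v+v_0)\}+Qv_0^2-1\le C\delta_n\sqrt{|\Delta|}+C\delta_n^2 .
\]
In this case \eqref{eq:u} gives
\begin{equation}\label{eq:u2}
u\le C\delta_n\sqrt{|\Delta|}+C\delta_n^2 .
\end{equation}

\medskip\noindent\textbf{\textit{Step II: a dual solution.}}
By Lemma~\ref{lem:event}(c), $|\Delta|\le C$. Choose a constant $\nu_0\in(0,1]$ such that $\nu_0|\Delta|\le\kappa^2/128$ for every candidate. Define the reduced costs
\[
\Lambda_j(S)=\ell_j(S)-\ell_j(\pa(j))-(1+\nu_0)\,\bar a_j(S).
\]
Then $\Lambda_j(\pa(j))=0$. For any other $S$, Lemma~\ref{lem:event}(d) gives
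\[
\Lambda_j(S)\ge\lambda^2(|S|-|\pa(j)|)-C\gamma-\nu_0\Delta-(1+\nu_0)u .
\]
If $S$ omits a parent, \eqref{eq:u1} gives
\[
\Lambda_j(S)\ge\kappa^2/32-\kappa^2/128-K\lambda^2-C\gamma>0
\]
for large $C_0$. If $S\supsetneq\pa(j)$, then \eqref{eq:u2} and completing the square give
\[
\Lambda_j(S)\ge\lambda^2-C\gamma+\nu_0|\Delta|-C\delta_n\sqrt{|\Delta|}-C\delta_n^2\ge\lambda^2-C(\gamma+\delta_n^2)>0 .
\]
Every $y$ that is feasible for \eqref{eq:LP} satisfies
\begin{equation}\label{eq:dual}
\sum_{j,S}\ell_j(S)y_{jS}-F(G^\star)\ge\sum_{j,S}\Lambda_j(S)y_{jS}.
\end{equation}
The right side is positive unless $y$ is the indicator of $G^\star$, and that indicator is feasible. It is therefore the unique solution of \eqref{eq:LP}.

\medskip\noindent\textbf{\textit{Step III: the output of the algorithm.}}
Take $\bar a=a$ in Step II. By Proposition~\ref{prop:cut}, every feasible DAG is feasible for \eqref{eq:LP}. So $G^\star$ is the unique minimizer of $F$.

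At every round of Step 2 of the algorithm, some node outside $O$ has all its parents in $O$. By Lemma~\ref{lem:D}, the selected candidate thus has $D_{jS}\le C\delta_n<\kappa/2$, and so $\pa(j)\subseteq S\subseteq O$. The nodes are therefore placed in a topological order of $G^\star$. The graph $\widehat G$ minimizes $F$ among the feasible DAGs compatible with this order, so $\widehat G=G^\star$. This proves (1).

The simulation is consequently run with $G=G^\star$, and \eqref{eq:mc} holds with probability at least $1-\alpha$. Step II now proves (2).\qed

\begin{proof}[Proof of the bound in Remark~\ref{rem:gap}]
Inequality \eqref{eq:u} does not use Assumption~\ref{as:min}, and it gives $u\le C\delta_n$. With $\nu_0=0$, every reduced cost is at least $-C(\delta_n+\lambda^2+\gamma)$. Apply \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
The Kullback--Leibler divergence between the two models is at most $\sum_j(|\pa(j)|\rho)^2/(2\sigma_j^2)\le KBs^\star\rho^2/2$. By Pinsker's inequality, the laws of the two samples are within $\rho\sqrt{KBns^\star}$ in total variation.
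\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work on $\cT$, where $F_{\min}=F(G^\star)$. Write $s=s^\star$, and suppose that the cover has $J$ members. All $2^s$ subgraphs of $G^\star$ are feasible, so some member contains at least $2^s/J$ of them. Let $\bar g$ be the average of the edge indicators of these subgraphs. The member is convex, so
\begin{equation}\label{eq:bary}
\widetilde F(\bar g)\ge F(G^\star)-\tau .
\end{equation}
Call an edge of $G^\star$ \emph{unbalanced} if its coordinate in $\bar g$ lies outside $[1/4,3/4]$, and let $s_0$ be the number of such edges. The binary entropy of $1/4$ is less than $5/6$ bits. Subadditivity of entropy, applied to a uniform draw from these subgraphs, gives $s-\log_2J\le s-s_0/6$. Thus $s_0\le6\log_2J$.

We now compare $\widetilde F(\bar g)$ with $F(G^\star)$ node by node. A node with no parents contributes equally to both. Suppose that $j$ has parents and no unbalanced incoming edge. Using $\hb_{j\pa(j)}$ in the definition of $\widetilde F$, its logarithmic term is at most
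\[
\log\bigl(\hs_{j\pa(j)}^2+4\gamma\|\hb_{j\pa(j)}\|_2^2\bigr)\le\log\hs_{j\pa(j)}^2+C\gamma .
\]
By Lemma~\ref{lem:event}(d), this exceeds its logarithmic term at $G^\star$ by at most $C\gamma$. There are at most $s$ such nodes. At most $s_0$ nodes remain. For each of them, fitting only an intercept shows that the excess is at most $C$, by Lemma~\ref{lem:event}(c).

The edge penalty at $\bar g$ is smaller than at $G^\star$ by at least $\lambda^2(s-s_0)/4$. Since $\lambda\le1$, we obtain
\[
\widetilde F(\bar g)\le F(G^\star)-\lambda^2s/4+C\gamma s+Cs_0 .
\]
For large $C_0$, \eqref{eq:tune} gives $C\gamma\le\lambda^2/8$. Comparing with \eqref{eq:bary} and using $\tau\le\lambda^2s/16$, we find $Cs_0\ge\lambda^2s/16$. Hence $\log J\ge c\lambda^2s$.\qed

\section{Proof of Theorem~\ref{thm:int}}\label{app:int}

Constants now depend also on the basis. Order the candidates by inclusion of both $S$ and $I$, and let $\mathcal V_{jS}$ include the features of both the candidate and the true candidate. The functions $m_j$ are bounded, so \eqref{eq:ratio} still holds. Under the uniform law on a cube $[-L,L]^{T\cup\{j\}}$ with $L\ge B$, the function $x_j$ and the main-effect and interaction features of $x_T$ are linearly independent. By \eqref{eq:ratio}, the analogue of Assumption~\ref{as:eig} follows. The proofs of Proposition~\ref{prop:replica} and Lemma~\ref{lem:event} do not use additivity, and they apply unchanged.

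Additivity was used in Lemma~\ref{lem:gauss} only to show that $P^T(\cW,|W|\ge w_1)\ge c$. We verify this for $m=\hm$, the fit of a candidate that does not contain the true one. By Lemma~\ref{lem:event}(c) and because $d$ is fixed, $\|\hm\|_\infty\le C$. For a large constant $L$ we therefore have $\cW=\mathcal B_S$, $P(\cW)\ge1/2$ and $P^T(\cW)=1$. The candidate omits a true interaction, or a true parent together with all its blocks. In either case it omits a block of norm at least $1/B$. Linear independence gives $P^TW^2\ge c$, and the required bound follows because $W$ is bounded. So Lemma~\ref{lem:D} holds.

Finally, a candidate that strictly contains the true one has an additional penalty of at least $\min(\lambda_M^2,\lambda_I^2)$. Any candidate saves at most $K\lambda_M^2+K^2\lambda_I^2$ in penalty. With these two substitutions, Steps I--III of Appendix~\ref{app:exact} apply.\qed

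\end{document}
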